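# Graph-Structured Feedback against Computationally Bounded Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tight regret lower bounds for bandits with feedback graphs use an adversary that solves an NP-hard problem. Alon, Cesa-Bianchi, Gentile, Mannor, Mansour and Shamir asked what regret is achievable when the adversary is computationally bounded. We answer this question for every horizon $T$ and every given sequence of directed graphs. We construct a polynomial-time player that certifies its own regret: if it suffers regret $R$, it outputs a loss distribution that forces regret $\widetilde\Omega(R)$ on every player. It is therefore nearly optimal against bounded and unbounded adversaries at once. We then determine how much a bounded adversary loses. If the minimax regret is $T^r$, a polynomial-time adversary can always force $\widetilde\Omega(T^{\max\{1/2,\,(3r-1)/2\}})$, and this exponent is optimal unless NP = RP. In particular, under that assumption there are graphs with minimax regret nearly $T^{2/3}$ on which our player has regret nearly $\sqrt T$ against all polynomial-time adversaries. The gap persists for sequences of bipartite graphs, whose largest independent sets are easy to find.

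## 1 Introduction

In online learning with graph-structured feedback [14, 2], a player selects one of $K$ actions in each of $T$ rounds, and an adversary assigns losses to the actions. The player sees the loss of its own action and of that action's out-neighbors in a feedback graph. For example, the response to one advertisement may show how related ones would have fared. The goal is small regret with respect to the best fixed action.

Up to logarithmic factors, the optimal regret is $\sqrt T$ on the complete graph (experts) and $\sqrt{KT}$ on the empty graph (bandits). On a graph with independence number $\alpha$ it is $\sqrt{\alpha T}$, once $T$ is at least of order $\alpha^3$ [2]. The lower bound hides a slightly better action in a largest independent set and makes all actions outside that set expensive.

Such a set is NP-hard to find, even approximately. When the graph is part of the environment, as a social network is, there is no reason to expect the process that generates the losses to find one. Alon et al. [2, Section 5, Question 3] therefore asked what can be achieved against a computationally bounded adversary. Showing that one particular strategy is expensive does not settle this. An adversary could use other losses, adapt to the player, or use cryptography. Our results cover all such strategies.

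**Regret against a given adversary.** We define an efficiently checkable certificate of hardness, called a *trap*. A trap of value $v$ yields explicit losses that force regret $v/96$ on every player. We give a polynomial-time player, Exp3-TOLL, that outputs a trap at the end of the game and has regret $O(v\ln^{3/2}(KT))$, where $v$ is the value of that trap. Forcing regret is thus computationally equivalent to finding traps. On a fixed graph the certificate can be an independent set, and the overhead is $O(\ln(KT))$. For $T\ge K^3$, the rate $\sqrt{\alpha T}$ then holds with $\alpha$ replaced by the size of the independent set that the adversary can find.

**Polynomial-time adversaries.** Write the minimax regret as $T^r$, and let

$$f(r)=\max\left\{\frac12,\ \frac{3r-1}{2}\right\}.$$

On every sequence of graphs, linear programming finds a trap of value $\widetilde\Omega(T^{f(r)})$. Conversely, if NP ≠ RP, then for every rational $r\in(1/2,1)$ there are graphs with minimax regret nearly $T^r$ on which Exp3-TOLL holds all polynomial-time adversaries to nearly $T^{f(r)}$. Bounding the adversary can therefore reduce the regret by a factor of essentially $T^{1/6}$, and by no more. For $r\le 2/3$, our examples have essentially the bandit rate against unbounded adversaries and the expert rate against bounded ones.

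The closest earlier work is by Kocák and Carpentier [10]. They characterize the minimax regret of a fixed graph at every horizon, up to logarithmic factors, as a maximum over subsets of actions. Our fixed-graph certificate expresses the same tradeoff as theirs, between exploring from inside and from outside a set. Eldowa et al. [7] sharpen the logarithmic factors in $\sqrt{\alpha T}$. Rangi and Franceschetti [16] give lower bounds for changing graphs using sets that are independent in every round. All these lower bounds concern unrestricted adversaries. Computational limits on the opponent have been studied in mistake-bound learning [5] and in repeated games against Hedge [3], but we know of no earlier answer for feedback graphs.

For a fixed undirected graph and $T\ge K^3$, a version of our equivalence can be deduced from Lemmas 1 and 10 of [2], since the second has a constructive proof. Short horizons and changing graphs require a different player. Ours combines exponential weights and bonuses [4], implicit exploration [11, 15], and exploration chosen by optimization [12, 8]. It also uses negative regret terms [1] and restarts paid for by negative regret [6]. The new ingredient is a system of tolls, which converts movement of the weights into either negative regret or a trap.

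**Paper Organization.** Section 2 defines the game and traps. Section 3 presents Exp3-TOLL and the equivalence between regret and traps. Section 4 gives the matching bounds for polynomial-time adversaries, and Section 5 lists open questions. The proofs are in the appendices, grouped by section.

## 2 Learning protocol, notation, and preliminaries

Let $V=\{1,\dots,K\}$ with $K\ge2$. An *instance* is a sequence $G_1,\dots,G_T$ of directed graphs on $V$. It is *constant* if all the graphs are equal. The set $S_{j,t}$ consists of $j$ and its out-neighbors in $G_t$.

In round $t$ the adversary chooses losses $\ell_{i,t}\in[0,1]$, possibly depending on the player's past actions. It is *oblivious* if there is no such dependence. The player draws $I_t\in V$ and observes $\ell_{i,t}$ for all $i\in S_{I_t,t}$. The regret is

$$\mathrm{Reg}=\sum_{t=1}^T\ell_{I_t,t}-\min_{k\in V}\sum_{t=1}^T\ell_{k,t}.$$

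Our player works in the informed setting of [2]: it sees $G_t$ just before drawing $I_t$. Our lower bounds hold against players that know the whole instance and have unlimited computing power. An adversary *forces* regret $R$ if $\mathbb E[\mathrm{Reg}]\ge R$ for every such player. The minimax value of $\mathbb E[\mathrm{Reg}]$ on the instance, over these players and all adversaries, is denoted by $R^*$.

A procedure is *efficient* if it is a single randomized algorithm with expected running time polynomial in $K$ and $T$. Expected time allows exact sampling with rational probabilities. In statements about running time, all input numbers are rationals with polynomially many bits. An efficient adversary receives the instance as input. It does not design the instance, since it could then plant a solution known to itself. The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $\ln(KT)$.

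We now define the certificates. Let $\mu$ be a distribution on $V$ and let $g\in[0,1]^{K\times T}$. Think of $\mu$ as a prior on the best action, and of $g_{k,t}$ as the advantage that $k$ has in round $t$ if it is the best. The information obtained by playing $j$ in round $t$ is measured by

$$J_{j,t}=\sum_{k\in S_{j,t}}\mu_k\,g_{k,t}^2 .$$

Let $\tau_k$ be the last round with $g_{k,t}>0$. The pair $(\mu,g)$ is a **trap of value $v>0$** if

- **(T1)** $\sum_t g_{k,t}\ge v$ whenever $\mu_k>0$;
- **(T2)** $J_{j,t}\le 1/v$ for all $j$ and $t$;
- **(T3)** $\sum_{t\le\tau_k}J_{k,t}\le1$ whenever $\mu_k>0$.

So every candidate has total advantage at least $v$, no action reveals much in one round, and no candidate reveals much in total before its advantage ends. Note that $v\le T$, and that deleting arcs preserves a trap.

On a constant instance we write $S_j$ for $S_{j,t}$. A nonempty set $U$ is *independent* if no arc joins two of its members. For such a set put

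$$d(U)=\max_{j\in V}|S_j\cap U|,\qquad v(U)=\min\left\{T,\ \sqrt{|U|\,T},\ \left(\frac{|U|\,T^2}{d(U)}\right)^{1/3}\right\}.$$

For any $0<v\le v(U)$, the uniform distribution on $U$ with $g_{k,t}=v/T$ is a trap of value $v$. Indeed, the three terms in the minimum give $g_{k,t}\le1$, (T3) and (T2), respectively. Applied to a single action, this construction gives a *trivial trap* of value $\lfloor\sqrt T\rfloor$ on every instance.

## 3 Regret against a given adversary

### 3.1 Lower bounds: from traps to losses

An adversary that holds a trap can charge each action for the information it provides. This gives the following bound, proved in Appendix A.1.

**Theorem 1.** *Given a trap of value $v$, an efficient oblivious adversary forces regret $v/96$.*

### 3.2 Upper bounds: the Exp3-TOLL algorithm

We first describe exploration in one round, omitting the index $t$. Let $p$ be a distribution on $V$, and let $\eta=1/\rho$ for a positive integer $\rho$. For an exploration vector $s\in\mathbb R_{\ge0}^K$, write $|s|=\sum_j s_j$ and define

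$$q_i=\sum_{j:\,i\in S_j}(p_j+s_j),\qquad \epsilon_i=\frac{\eta}{\eta+q_i},\qquad F=\sum_i p_i\epsilon_i,\qquad b_j=\sum_{i\in S_j}p_i\epsilon_i^2. \tag{1}$$

The quantities $\epsilon_i$, $F$ and $b_j$ all lie in $[0,1]$.

**Lemma 2.** *In time polynomial in $K$ and $\rho$, one can find $s$ such that*

$$|s|\le\min\{1,4F\},\qquad \max_j b_j\le4\eta,\qquad \sum_j p_jb_j\le\eta F.$$

With this exploration, exponential weights has regret of order $\rho\ln K+\sum_tF_t$. If the distribution $p_t$ never changed, we could try $\mu=p_t$ and $g=\epsilon$ as a trap, since then $J=b$. But the adversary can lead $p_t$ through many sets of actions, each of which is hard to observe only briefly. Then $\sum_tF_t$ can be large even though no good trap exists.

Exp3-TOLL deals with this in two ways. Each action receives a bonus for the information it offers. It pays the bonus back through tolls, which halve its weight when its probability exceeds a threshold. These cost any single comparator little. However, each toll reduces the total weight, and so contributes a negative term to the regret.

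> **Algorithm 1: Exp3-TOLL (for the informed setting)**
>
> **Input:** horizon $T$ and confidence parameter $\delta\in(0,1]$.
>
> **Initialization:** $H=\lceil\log_2(4KT/\delta)\rceil$ and $\rho=\lceil\sqrt T\rceil$. Throughout, $\eta=1/\rho$ and $W=\sum_iw_i$.
>
> **At the start of each epoch:** set $w_i=1$, $B_i=0$ and $n_{i,h}=0$ for all $i\in V$ and $h\in\{1,\dots,H\}$.
>
> **For** $t=1,\dots,T$:
>
> 1. While some pair $(i,h)$ has $w_i/W>2^{-h}$ and $n_{i,h}\le B_i/H$, halve $w_i$ and increase $n_{i,h}$ by one. Then set $p_{i,t}=w_i/W$.
> 2. Receive $G_t$. Compute $s_t$ by Lemma 2, and $q_{i,t},\epsilon_{i,t},F_t,b_{i,t}$ by (1).
> 3. Draw $I_t$ from $(p_t+s_t)/(1+|s_t|)$. Set $x_{i,t}=\epsilon_{i,t}\,\ell_{i,t}\,\mathbb I\{i\in S_{I_t,t}\}$.
> 4. For each $i$, add $b_{i,t}$ to $B_i$. Replace $w_i$ by $w_i(1+b_{i,t})/(1+x_{i,t})$, rounded up to $\lceil\log_2T\rceil+1$ significant bits.
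> 5. If the sum of $F_t$ over the epoch has reached $H\rho$, close the epoch. If in addition $M:=\sum_{i,h}2^{-h}n_{i,h}<28H$, *record* the epoch and double $\rho$.

The algorithm is efficient. An epoch can close only if $H\rho\le T$, so $\rho$ never exceeds $T$. Each action pays at most $H+T$ tolls in an epoch. Hence all weights lie between $2^{-O(T+H)}$ and $2^{O(T)}$, and all numbers have polynomially many bits.

An epoch with large $M$ has negative terms that cover its own regret, so restarting after it is free. An epoch with small $M$ contains a trap. The next two lemmas, proved in Appendices A.3 and A.4, make this precise.

**Lemma 3.** *Let $\rho^*$ be the final value of $\rho$. Against every adversary, $\mathrm{Reg}\le29H\rho^*$ with probability at least $1-\delta$.*

**Lemma 4.** *From a recorded epoch that was run with parameter $\rho$, one can efficiently compute:*

*(a) a trap of value $\rho/(168\lceil\sqrt{2H}\rceil)$ in which $\mu$ takes at most $H$ distinct positive values;*

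*(b) if the instance is constant, an independent set $U$ with $v(U)\ge\rho/6$.*

At the end of the game, the player applies Lemma 4 to the last recorded epoch, whose parameter was $\rho^*/2$. If no epoch was recorded, then $\rho^*=\lceil\sqrt T\rceil$, and it outputs the trivial trap and a singleton $U$. Combining the two lemmas gives our first main result.

**Theorem 5.** *On every instance and against every adversary, Exp3-TOLL outputs a trap whose value $v$ satisfies*

$$\mathrm{Reg}=O\big(v\ln^{3/2}(KT/\delta)\big)$$

*with probability at least $1-\delta$. On a constant instance it also outputs an independent set $U$ such that, on the same event,*

$$\mathrm{Reg}=O\big(v(U)\ln(KT/\delta)\big).$$

An adversary can simulate this game privately with $\delta=1/T$, and then use the resulting trap in Theorem 1. This yields the following reduction.

**Corollary 6.** *For every adversary $\mathcal A$ there is an oblivious adversary $\mathcal A'$, consisting of one simulation of $\mathcal A$ and an efficient computation, with the following property. On every instance, if Exp3-TOLL with $\delta=1/T$ has expected regret $R$ against $\mathcal A$, then $\mathcal A'$ forces regret $\Omega(R/\ln^{3/2}(KT))$.*

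Thus Exp3-TOLL is optimal up to logarithmic factors, instance by instance, against every class of adversaries closed under efficient simulation. Beyond such factors, the adversary gains nothing from adaptivity, and the player gains nothing from unlimited computation or advance knowledge of the graphs. Taking the class of all adversaries, and writing $v^*$ for the supremum of the values of traps, we obtain

$$v^*/96\le R^*\le O\big(v^*\ln^{3/2}(KT)\big). \tag{2}$$

## 4 The polynomial-time setting

It remains to determine how good a trap can be found efficiently. The difficult condition is (T3), because the set of actions it constrains depends on $\mu$. Requiring $J_{j,t}\le1/T$ for all actions removes this dependence and leads to a linear program (Appendix B.1).

**Theorem 7.** *There is an efficient oblivious adversary that, on every instance, forces regret*

$$\widetilde\Omega\left(\max\left\{\sqrt T,\ \frac{(R^*)^{3/2}}{\sqrt T}\right\}\right).$$

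We have $\max\{a,b\}\ge a^{1/3}b^{2/3}$, and $R^*=\widetilde O(\sqrt{KT})$ by [4]. So this adversary is always within a factor $\widetilde O(\min\{\sqrt K,T^{1/6}\})$ of the minimax regret. Our second main result, proved in Appendix B.2, shows that its exponent cannot be improved.

**Theorem 8.** *Assume NP ≠ RP. Fix a rational $r\in(1/2,1)$ and any $\xi>0$. There is an infinite family of instances, with $T\to\infty$ and $K=\Theta(T^{2r-1})$, such that:*

*(a) every instance has $R^*\ge T^{r-\xi}$;*

*(b) against every efficient adversary, Exp3-TOLL with $\delta=1/T$ has expected regret at most $T^{f(r)+\xi}$ on all but finitely many of the instances.*

*The instances can be chosen to be constant and undirected. Alternatively, they can be chosen so that every $G_t$ is undirected and bipartite.*

The family and the player are both fixed before the adversary is chosen. The bipartite version shows that computing a largest independent set of each $G_t$ is not enough for the adversary. The complexity assumption is necessary. If NP = RP, an efficient adversary can maximize $v(U)$ on constant instances, and then it forces $\widetilde\Omega(R^*)$ by Theorems 1 and 5.

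**Random feedback graphs.** A gap also arises for a natural distribution. Plant an independent set of size $\lfloor K^{1/2-\xi}\rfloor$ in the Erdős–Rényi graph $G(K,1/2)$, where $0<\xi<1/2$, and use this graph for $T=\lceil K^{3/2}\rceil$ rounds. Theorem 1 gives $R^*=\Omega(K^{1/4-\xi/2}\sqrt T)$.

The planted clique conjecture states that efficient tests distinguish this graph from $G(K,1/2)$ with advantage $o(1)$. With probability $1-o(1)$, the unplanted graph has no independent set larger than $3\log_2K$. Under the conjecture, the set $U$ of Theorem 5 therefore obeys the same bound with probability $1-o(1)$, for every efficient adversary. With $\delta=1/T$, the regret is then $O(\sqrt T\ln^{3/2}K)$ with probability $1-o(1)$.

## 5 Conclusions and Open Questions

The regret that an adversary can force is determined, up to logarithmic factors, by the traps it can find. If NP ≠ RP, restricting the adversary to polynomial time can lower the regret exponent from $r$ to $f(r)$. It can never lower it further. Three questions remain.

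1. What is the best overhead in Theorem 5? On the complete graph every trap has value at most $\sqrt T$, so a factor $\sqrt{\ln K}$ is necessary with these certificates.
2. Is there an analogue of Corollary 6 in the uninformed setting, when the adversary picks each graph from a given list?
3. How large is the gap for sequences of more restricted graphs, such as interval graphs?

## A Technical lemmas and proofs from Section 3

### A.1 Proof of Theorem 1

If $v<12\sqrt T$, let all losses be independent fair bits. Let $D$ be the difference between the total losses of actions 1 and 2. Then $\mathbb ED^2=T/2$ and $\mathbb ED^4\le3(\mathbb ED^2)^2$, so Hölder's inequality gives $\mathbb E|D|\ge\sqrt{T/6}$. The expected regret is at least $\mathbb E|D|/2\ge v/96$.

Now suppose $v\ge12\sqrt T$. Scaling down the rows of $g$ preserves (T2) and (T3), so we may assume equality in (T1). Define the following laws of independent Bernoulli losses.

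- Under $\mathbb P_0$, the loss $\ell_{j,t}$ has mean $\frac12+\frac v{48}J_{j,t}$.
- Under $\mathbb P_k$, where $\mu_k>0$, it has mean $\frac12+\frac v{48}J_{j,t}-\frac18g_{k,t}\mathbb I\{j=k\}$ for $t\le\tau_k$. All losses after round $\tau_k$ are zero.

By (T2), the displayed means lie in $[3/8,25/48]$. The adversary uses $\mathbb P_0$ with probability $1/2$, and $\mathbb P_k$ with probability $\mu_k/2$. Fix a player and put

$$y=\mathbb E_0\sum_tJ_{I_t,t},\qquad Z_k=\frac1v\sum_tg_{k,t}\mathbb I\{I_t=k\}\in[0,1],\qquad z=\sum_k\mu_k\mathbb E_kZ_k .$$

Let $k_0$ maximize $\tau_k$ on the support of $\mu$. Since $J$ vanishes after round $\tau_{k_0}$, condition (T3) gives $\sum_tJ_{k_0,t}\le1$. Comparing with $k_0$ under $\mathbb P_0$, and with $k$ under $\mathbb P_k$, we get

$$\mathbb E_0[\mathrm{Reg}]\ge\frac v{48}(y-1),\qquad \mathbb E_k[\mathrm{Reg}]\ge\frac v8(1-\mathbb E_kZ_k)-\frac v{48},$$

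where the second bound also uses (T3). Hence

$$\mathbb E[\mathrm{Reg}]\ge\frac v{96}\big(y-2+6(1-z)\big). \tag{3}$$

If $y\ge3$ we are done, so assume $y<3$. Since $k\in S_{k,t}$, we have $\mu_kg_{k,t}\le\sqrt{J_{k,t}}$. By Cauchy–Schwarz,

$$\sum_k\mu_k\mathbb E_0Z_k\le\frac1v\,\mathbb E_0\sum_t\sqrt{J_{I_t,t}}\le\frac{\sqrt{Ty}}v\le\frac{\sqrt3}{12}.$$

The variable $Z_k$ depends only on the player's actions and observations in the first $\tau_k$ rounds. Let $\mathrm{KL}_k$ be the relative entropy of their law under $\mathbb P_0$ with respect to their law under $\mathbb P_k$. The chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give

$$\mathrm{KL}_k\le\frac1{15}\,\mathbb E_0\sum_tg_{k,t}^2\,\mathbb I\{k\in S_{I_t,t}\}.$$

Thus $\sum_k\mu_k\mathrm{KL}_k\le y/15$. By the inequalities of Pinsker and Jensen, $z\le\sqrt3/12+\sqrt{y/30}<1/2$. Substituting in (3) completes the proof. ∎

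### A.2 Proof of Lemma 2

Start from $s=0$ and apply the following moves as long as possible.

- If $b_j>4\eta$, add $\eta$ to $s_j$. This decreases $F$ by
$$\sum_{i\in S_j}\frac{p_i\eta^2}{(\eta+q_i)(2\eta+q_i)}\ge\frac{b_j}2>2\eta .$$
- If $s_j>0$ and $b_j<\eta/4$, subtract $\eta$ from $s_j$. Before the move, $q_i\ge s_j\ge\eta$ for all $i\in S_j$. So $F$ increases by
$$\sum_{i\in S_j}\frac{p_i\eta^2}{q_i(\eta+q_i)}\le2b_j<\frac\eta2 .$$

The nonnegative quantity $F+|s|$ is initially at most 1, and each move decreases it by at least $\eta/2$. The process therefore stops within $2\rho$ moves, with $|s|\le1$ and $\max_jb_j\le4\eta$. Since $\epsilon_iq_i\le\eta$,

$$\sum_j(p_j+s_j)b_j=\sum_ip_i\epsilon_i^2q_i\le\eta F.$$

This gives $\sum_jp_jb_j\le\eta F$. It also gives $|s|\le4F$, because $b_j\ge\eta/4$ whenever $s_j>0$. ∎

### A.3 Proof of Lemma 3

Let $\mathbb E_t$ denote expectation over $I_t$, given the past and the losses of round $t$. Fix an epoch. Until the last step, sums over $t$ range over this epoch, and $M$, $B_k$, $n_{k,h}$ denote final values. Put

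$$Y_t=\sum_ip_{i,t}\frac{x_{i,t}}{1+x_{i,t}}.$$

*Total weight.* A toll at level $h$ multiplies $W$ by at most $\exp(-2^{-h}/2)$. Before rounding, Step 4 multiplies $W$ by at most

$$1-Y_t+\sum_ip_{i,t}b_{i,t}\le\exp(-Y_t+\eta F_t).$$

Rounding multiplies it by at most $1+1/T$ per round. At the end of the epoch, therefore,

$$\ln W\le\ln K+1-\sum_tY_t+\eta\sum_tF_t-\frac M2 .$$

*Weight of a comparator.* Step 1 ensures $n_{k,h}\le1+B_k/H$, so action $k$ is halved at most $H+B_k$ times. Since $1+b\ge2^b$ on $[0,1]$, its bonuses multiply its weight by at least $2^{B_k}$. Hence $\ln w_k\ge-H\ln2-\sum_t\ln(1+x_{k,t})$. From $w_k\le W$ we obtain

$$\sum_tY_t-\sum_t\ln(1+x_{k,t})\le\ln K+1+H\ln2+\eta\sum_tF_t-\frac M2. \tag{4}$$

*Concentration.* Action $i$ is observed with probability $q_{i,t}/(1+|s_t|)$, so

$$\mathbb E_tx_{i,t}=\frac{\eta\,\ell_{i,t}(1-\epsilon_{i,t})}{1+|s_t|}\le\eta\,\ell_{i,t}.$$

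Using $x_{i,t}/(1+x_{i,t})\ge x_{i,t}(1-\epsilon_{i,t})$ and $|s_t|\le4F_t$, we get

$$\mathbb E_tY_t\ge\frac{\eta}{1+|s_t|}\Big(\sum_ip_{i,t}\ell_{i,t}-2F_t\Big)\ge\eta\big(\mathbb E_t\ell_{I_t,t}-6F_t\big). \tag{5}$$

Also $0\le Y_t\le F_t$ and $\mathbb E_tY_t\le\eta$, so $\mathbb E_te^{-Y_t}\le1-\mathbb E_tY_t+\eta F_t/2$. Consequently each of the nonnegative variables

$$(1+x_{k,t})\,e^{-\eta\ell_{k,t}}\quad(k\in V)\qquad\text{and}\qquad\exp\big(\mathbb E_tY_t-Y_t-\eta F_t/2\big)$$

has conditional mean at most 1. Whether round $t$ belongs to a given epoch is known before $I_t$ is drawn. So the product of each variable over the epoch has mean at most 1, and exceeds $2^H$ with probability at most $2^{-H}$. There are at most $T$ epochs, and $T(K+1)2^{-H}\le\delta/2$. Thus, with probability at least $1-\delta/2$, for all epochs and all $k$,

$$\sum_t\ln(1+x_{k,t})\le\eta\sum_t\ell_{k,t}+H\ln2,\qquad \sum_tY_t\ge\sum_t\mathbb E_tY_t-\frac\eta2\sum_tF_t-H\ln2 .$$

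Combine these with (4) and (5). Since $\eta\sum_tF_t\le H+1$, $\ln K\le H\ln2$ and $H\ge3$,

$$\eta\sum_t\big(\mathbb E_t\ell_{I_t,t}-\ell_{k,t}\big)\le4H\ln2+1+7.5(H+1)-\frac M2\le14H-\frac M2. \tag{6}$$

*Summing over epochs.* For a closed epoch that is not recorded, the right side of (6) is nonpositive. All other epochs, including a final unclosed one, use distinct values of $\rho$, whose sum is at most $2\rho^*$. Hence, for every $k$,

$$\sum_{t=1}^T\big(\mathbb E_t\ell_{I_t,t}-\ell_{k,t}\big)\le28H\rho^*.$$

By the Azuma–Hoeffding inequality, $\sum_{t=1}^T(\ell_{I_t,t}-\mathbb E_t\ell_{I_t,t})\le\sqrt{(T/2)\ln(2/\delta)}\le H\rho^*$ with probability at least $1-\delta/2$. The lemma follows. ∎

### A.4 Proof of Lemma 4

Sums over $t$ range over the recorded epoch. We have $H\rho\le\sum_tF_t\le T$ and $M<28H$.

**Part (a).** Call $(k,h)$ *active* in round $t$ if $2^{-h}<p_{k,t}\le2^{1-h}$. In that case Step 1 of round $t$ ended with $n_{k,h}>B_k/H$. So the final value of the counter satisfies

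$$n_{k,h}\ge1\qquad\text{and}\qquad\sum_{t'\le t}b_{k,t'}\le Hn_{k,h}+1\le2Hn_{k,h}. \tag{7}$$

Define

$$a_{k,h}=\frac{168}\rho\sum_{t:\,(k,h)\text{ active}}\epsilon_{k,t}\ \le\ 168\sqrt T .$$

The terms with $p_{k,t}\le2^{-H}$ contribute at most $KT2^{-H}\le1/4$ to $\sum_tF_t$. Therefore

$$\sum_{k,h}2^{-h}a_{k,h}\ge\frac{84}\rho\Big(H\rho-\frac14\Big)\ge56H.$$

Pairs that are never active contribute nothing to this sum. Pairs with $a_{k,h}<n_{k,h}$ contribute at most $M<28H$. The remaining pairs satisfy $a_{k,h}\ge n_{k,h}\ge1$ and contribute at least $28H$.

Group the remaining pairs by the dyadic interval $[a,2a)$ that contains $a_{k,h}$, where $a\in\{1,2,4,\dots\}$. There are at most $1+\log_2(168\sqrt T)\le3H$ groups. So some group contributes at least 8, and in that group $\sum2^{-h}\ge4/a$. For each action $k$ occurring in it, keep only its smallest level $h_k$. This loses at most a factor of two, so

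$$\Theta:=\sum_k2^{-h_k}\ge\frac2a .$$

Let $\kappa=1/\lceil\sqrt{2H}\rceil$. For the actions in the group, set

$$\mu_k=\frac{2^{-h_k}}\Theta,\qquad g_{k,t}=\frac{\kappa\,\epsilon_{k,t}}a\,\mathbb I\{(k,h_k)\text{ is active in round }t\}\in[0,1].$$

All other entries, including those outside the epoch, are zero. Clearly $\mu$ takes at most $H$ distinct positive values.

Let $v=\kappa\rho/168$. Condition (T1) holds because $\sum_tg_{k,t}=v\,a_{k,h_k}/a\ge v$. Since $2^{-h_k}<p_{k,t}$ in active rounds,

$$J_{j,t}\le\frac{\kappa^2}{\Theta a^2}\,b_{j,t}\le\frac{b_{j,t}}{4Ha}.$$

As $b_{j,t}\le4/\rho$, we get $J_{j,t}\le1/\rho\le1/v$, which is (T2). Finally, $(k,h_k)$ is active in round $\tau_k$, and $n_{k,h_k}\le a_{k,h_k}<2a$. So (7) gives $\sum_{t\le\tau_k}b_{k,t}\le4Ha$, which proves (T3).

**Part (b).** Choose a round with $F_t\ge H\rho/T$ and omit its index. Since $q_i\le2$, we have $\epsilon_i\ge1/(1+2\rho)>2^{-H}$. The values $\epsilon_i$ thus fall into at most $H$ dyadic intervals. So for some $c$, the set $C=\{i:c/2<\epsilon_i\le c\}$ satisfies $c\,p(C)\ge\rho/T$.

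Let $X$ and $X'$ be independent draws from $p$ conditioned on $C$. For $i\in C$ we have $q_i\le\eta/\epsilon_i\le2/(\rho c)$. Hence, for every $j\in V$,

$$\mathbb P(X\in S_{X'})\le\frac{2}{\rho\,c\,p(C)}\le\frac{2T}{\rho^2},\qquad \mathbb P(X\in S_j)\le\frac{4b_j}{c^2p(C)}\le\frac{16T^2}{\rho^3}.$$

Draw $N=\lceil\rho^2/(16T)\rceil$ independent copies of $X$. Delete every sample that equals another sample or is joined to one by an arc in either direction. Each sample is deleted with probability at most $4(N-1)T/\rho^2\le1/4$. With probability at least $1/2$, the survivors therefore form an independent set $U$ with $|U|\ge N/2$.

Put $d=96NT^2/\rho^3$, so that $d\ge6T/\rho\ge H$. The number of samples in $S_j$ is binomial with mean at most $d/6$. By the Chernoff bound, it reaches $d$ with probability at most $2^{-d}$. So $d(U)\le d$ except with probability $K2^{-H}\le1/4$.

Both events hold with probability at least $1/4$, and then

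$$v(U)\ge\min\big\{T,\ \rho/\sqrt{32},\ \rho/192^{1/3}\big\}\ge\rho/6.$$

Repeat the sampling until this happens. ∎

## B Technical lemmas and proofs from Section 4

### B.1 Proof of Theorem 7

Let $e$ range over $\{0,1/T,\dots,1\}$. For each $u\in\{1,\dots,T\}$, consider the following linear constraints on nonnegative variables $\mu_k$ and $z_{k,t,e}$, imposed for all $j$, $k$ and $t$:

$$\sum_k\mu_k=1,\qquad\sum_ez_{k,t,e}=\mu_k,\qquad\sum_{t,e}e\,z_{k,t,e}\ge u\mu_k,\qquad\sum_{k\in S_{j,t}}\sum_ee^2z_{k,t,e}\le\frac1T .$$

Given a solution, let $g_{k,t}=\sum_ee\,z_{k,t,e}/\mu_k$ when $\mu_k>0$, and $g_{k,t}=0$ otherwise. Then (T1) holds with value $u$. Jensen's inequality gives $J_{j,t}\le1/T$, which implies (T2) and (T3). So $(\mu,g)$ is a trap of value $u$.

Conversely, take any trap $(\mu,g)$ of value $v$. Round $g_{k,t}\sqrt{v/T}$ down to a multiple $e_{k,t}$ of $1/T$, and set $z_{k,t,e}=\mu_k\mathbb I\{e=e_{k,t}\}$. The last constraint follows from (T2). By (T1), the third holds for every $u\le v^{3/2}/\sqrt T-1$.

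The adversary solves the $T$ programs and takes the best of the resulting traps and the trivial trap. Its value is at least

$$\max\big\{\lfloor\sqrt T\rfloor,\ (v^*)^{3/2}/\sqrt T-2\big\}.$$

Theorem 1 and (2) finish the proof. ∎

### B.2 Proof of Theorem 8

We may assume that $\xi<1/2$ is rational. We use two known results.

- It is NP-hard to distinguish $n$-vertex undirected graphs $\Gamma$ with $\alpha(\Gamma)\ge n^{1-\xi}$ from those with $\alpha(\Gamma)\le n^\xi$ [9, 17].
- In an undirected graph with degrees $D_k$, the minimum-degree greedy algorithm finds an independent set of size at least $\sum_k1/(1+D_k)$. This is the Caro–Wei bound; see the proof of [2, Lemma 10] with uniform weights.

**The instances.** Given $\Gamma$ on $n$ vertices, choose

$$\begin{cases}m=1,\quad T=\lceil n^{1/(2r-1)}\rceil&\text{if }r\le2/3,\\[2pt] m=\lceil n^{(3r-2)/(1-r)}\rceil,\quad T=mn^3&\text{if }r>2/3.\end{cases}$$

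Let $G$ be the disjoint union of $m$ copies of $\Gamma$, so $K=mn$. In both cases,

$$T\ge mn^3,\qquad K=\Theta(T^{2r-1}),\qquad\sqrt{mT}=\Theta(T^{f(r)}).$$

The constant instance has $G_t=G$ for all $t$.

For the bipartite instance, let $L=\lceil\log_2n\rceil$, and give the vertices of $\Gamma$ distinct labels $\lambda_i\in\mathbb F_2^L$. Let $\zeta_t$ cycle through $\mathbb F_2^L$, with period $2^L<2n$. In each copy, $G_t$ keeps the edge $\{i,j\}$ exactly when $\langle\zeta_t,\lambda_i+\lambda_j\rangle=1$. The value of $\langle\zeta_t,\lambda_i\rangle$ defines a bipartition of $G_t$.

**Lemma 9.** *On either instance, suppose a trap of value $v$ is given in which $\mu$ takes at most $H$ distinct positive values. Then one can find in polynomial time an independent set $U$ of $\Gamma$ with $v^2\le13HmT|U|$.*

**Proof.** Call $k$ *alive* in round $t$ if $\mu_k>0$ and $t\le\tau_k$. Let $P_{k,t}$ be the $\mu$-mass of the alive actions $j$ with $k\in S_{j,t}$. Averaging (T3) with respect to $\mu$ and exchanging sums gives

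$$\sum_{k,t}\mu_kg_{k,t}^2P_{k,t}\le1.$$

Let $d_{k,t}$ count the alive neighbors $j$ of $k$ in $G_t$ that have $\mu_j=\mu_k$. Let $D_{k,t}$ be the same count in $G$. By (T1) and Cauchy–Schwarz, with sums over alive pairs $(k,t)$,

$$v^2\le\Big(\sum_{k,t}\mu_kg_{k,t}\Big)^2\le\sum_{k,t}\frac{\mu_k}{P_{k,t}}\le\sum_{k,t}\frac1{1+d_{k,t}}. \tag{8}$$

For each round, each copy of $\Gamma$, and each positive value of $\mu$, run the greedy algorithm on the subgraph induced by the alive vertices of that copy with that value. Let $U$ be the largest set found. Then

$$\sum_{k,t}\frac1{1+D_{k,t}}\le HmT|U|. \tag{9}$$

On the constant instance $d_{k,t}=D_{k,t}$, and the lemma follows.

On the bipartite instance, fix a copy. Call a period of $\zeta_t$ *stable* if it is complete and the set of alive vertices of the copy does not change during it. At most $n+1$ periods are unstable. For this copy, they contribute at most $(n+1)\cdot2n\cdot n\le4T$ to (8).

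In a stable period, $D=D_{k,t}$ is constant for each alive $k$. The vectors $\lambda_k+\lambda_j$, $j\ne k$, are distinct and nonzero, hence pairwise linearly independent over $\mathbb F_2$. So for a uniformly random round of the period, $d_{k,t}$ is a sum of $D$ pairwise independent fair bits. For $D\ge1$, Chebyshev's inequality gives $\mathbb P(d_{k,t}<D/4)\le4/D$. Hence

$$\mathbb E\frac1{1+d_{k,t}}\le\min\Big\{1,\frac8D\Big\}\le\frac9{1+D},$$

and the final bound also holds for $D=0$. Summing over periods and copies and using (9), we get $v^2\le4mT+9HmT|U|\le13HmT|U|$. ∎

**Part (a).** Call $\Gamma$ *positive* if $a:=\alpha(\Gamma)\ge n^{1-\xi}$. For a positive graph, let $U_0$ be the union of a largest independent set from each copy. Then $|U_0|=ma$ and $d(U_0)\le a$. Since $T\ge ma^3$, we have $v(U_0)=\sqrt{maT}$. The corresponding trap is also a trap on the bipartite instance, which only deletes edges. By Theorem 1 and $n\le T^{1/3}$,

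$$R^*\ge\frac{\sqrt{maT}}{96}=\Omega(T^{r-\xi/6}).$$

So (a) holds for all sufficiently large positive graphs.

**Part (b).** We select positive graphs by diagonalization, as in the construction of complexity cores [13]. Fix one of the two types of instance. There are countably many efficient adversaries $\mathcal A_1,\mathcal A_2,\dots$. A *trial* of $\mathcal A_j$ on $\Gamma$ builds the instance, simulates Exp3-TOLL against $\mathcal A_j$, and applies Lemma 9 to the output trap. The lemma applies by Lemma 4(a), and a trial takes expected time polynomial in $n$. Say that $\mathcal A_j$ *succeeds* on $\Gamma$ if a trial returns a set of size greater than $n^\xi$ with probability at least $1/T$.

We claim that for every $i$ there are infinitely many positive graphs on which none of $\mathcal A_1,\dots,\mathcal A_i$ succeeds. Suppose not. Run $T$ trials of each of these adversaries, and accept if some trial returns a set larger than $n^\xi$. Store the finitely many exceptional graphs in a table. This algorithm accepts every positive graph with probability at least $1-1/e$, and never accepts a graph with $\alpha(\Gamma)\le n^\xi$. Truncating its running time gives NP = RP, a contradiction.

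Choose sufficiently large positive graphs $\Gamma_1,\Gamma_2,\dots$ of increasing size such that none of $\mathcal A_1,\dots,\mathcal A_i$ succeeds on $\Gamma_i$. Their instances form the family.

Fix $\mathcal A_j$ and let $i\ge j$. On the instance of $\Gamma_i$, Lemma 9 shows that the output trap satisfies $v^2\le13HmTn^\xi$ with probability at least $1-1/T$. Since $\mathrm{Reg}\le T$ always, Theorem 5 with $\delta=1/T$ gives

$$\mathbb E[\mathrm{Reg}]\le O\big(H^2\sqrt{mTn^\xi}\big)+2=\widetilde O\big(T^{f(r)+\xi/6}\big).$$

This is at most $T^{f(r)+\xi}$ for all large $i$, which proves (b). ∎
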